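# A Multilevel Projection Method for Computing Weak Solutions in Strongly Quasiconvex Constrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel trust-region methods converge to critical points of a discretized non-convex energy. We show that such points need not approximate a solution of the differential equation, even if the energy is smooth and strongly polyconvex and the points are uniformly stable local minimizers. We then remove this defect by a multilevel sweep of local $L^2$-projections, which costs $O(n\log n)$ operations for $n$ unknowns. The setting is that of coercive, strongly quasiconvex integrands with bounded Hessian, $C^1$ obstacles, and linear elements on uniform meshes of a cube. For initial iterates of bounded energy and sufficiently fine meshes, all but a mesh-independent number of iterates lie within a prescribed $H^1$-distance of a compact set of weak solutions. For Hölder continuous data these solutions are partially regular away from the obstacles. For Dirichlet problems with continuous load, a $C^1$ solution with coercive second variation is approached at a mesh-independent linear rate, down to the discretization error, from a mesh-independent $H^1$-neighbourhood, unless a state of lower energy is found.

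## 1 Introduction

Elastic bodies which undergo large deformations and may touch obstacles are simulated by minimizing a stored energy. Realistic energy densities are not convex in the displacement gradient, but only polyconvex or quasiconvex. We consider

$$J(u)=\int_\Omega W(\nabla u)-G:\nabla u\,dx$$

on a set $\mathcal B$ of vector-valued functions subject to componentwise bounds $\underline\varphi\le u\le\overline\varphi$. The equilibria are the solutions of

$$u\in\mathcal B:\quad\langle J'(u),v-u\rangle\ge0\quad\text{for all }v\in\mathcal B.\tag{VI}$$

Finite elements of width $h$ lead to a box $\mathcal B_h\subset\mathbb R^n$ and to the problem

$$u\in\mathcal B_h:\quad J(u)=\min!\tag{M}$$

Recursive multilevel trust-region (RMTR) methods (cf. [13, 14]) were designed for problems of this size and type. Groß and Krause [15] proved that their V-cycle variant converges to first-order critical points of (M), and applied it to non-linear elasticity. Such theorems concern a fixed mesh. They leave open whether the computed point has anything to do with (VI) when $h$ is small.

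The known answers to this question need convexity, global minimality or a good initial guess. For convex energies, multilevel methods are well understood (cf. [4, 7, 21]), and energy reduction methods converge strongly in function space under monotonicity assumptions [17]. For strongly quasiconvex $W$, global minimizers of (M) converge strongly along subsequences (cf. [9]), but a descent method need not find them. Error estimates for small loads [6] and the mesh-independence principle for Newton's method [3] are local results. Since $J$ is in general not $C^2$ on $H^1$, the latter is not available in the energy norm.

Mesh-independent bounds for the residual would not settle the question either. The constructions of Müller and Šverák [19] and Székelyhidi [20] show that approximate critical points need not be compact, and that exact ones may be nowhere $C^1$. A positive second variation does not restore regularity [18].

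In the present work we show that the difficulty is real on standard meshes, and that the coarse levels can resolve it. Our starting point is the $L^2$-projection of iterates, which in [15] initializes the coarse problem. There only a difference of coarse iterates is returned, so a coarse step never removes the fine-scale part of the iterate. We use the projection itself as a trial point, patch by patch and on all levels. For coercive, strongly quasiconvex $W$ with bounded Hessian, $C^1$ obstacles and uniform meshes of a cube, we prove the following.

* From every initial iterate of bounded energy, and on all sufficiently fine meshes, the method comes within a given $H^1$-distance of the solutions of (VI) in a number of cycles independent of $h$ (Theorems 1 and 2).
* For Hölder continuous data, the solutions so selected are $C^1$ outside a closed null set, away from the obstacles (Theorem 3). In particular, the nowhere regular solutions of [18, 19, 20] are never selected.
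* For Dirichlet problems with continuous $G$, each stable $C^1$ solution has an $h$-independent neighbourhood in $H^1$ from which the iterates converge at an $h$-independent linear rate down to the discretization error, unless they reach a lower energy (Theorem 4).
* Without the projections, convergence to solutions can fail. For a smooth strongly polyconvex $W$ on $3\times2$ matrices, (M) has uniformly stable local minimizers which converge to one half of the true minimizer (Theorem 5).

To our knowledge, this is the first descent method for such energies with mesh-independent strong convergence to partially regular solutions from arbitrary initial iterates, and the first with a mesh-independent linear rate on an energy-norm neighbourhood. No non-convex subproblem is solved globally.

The underlying observation is that Evans' proof of the Caccioppoli inequality [8] compares a minimizer with only a few explicit competitors, and an algorithm can try them all. We also use De Giorgi's device of choosing a good cut-off layer, the stopping-time argument of Gehring and Giaquinta–Modica (cf. [11]), and a selection rule from [2]. Our constants are far from optimized. Energies with a determinant barrier are covered only after a modification outside a compact range of strains (Section 4.2).

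## 2 The Multilevel Setting

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\Gamma_D$ be a non-empty union of closed faces. Put $H=\{v\in H^1(\Omega;\mathbb R^m)\mid v=0\text{ on }\Gamma_D\}$ and $\mathcal B=\{v\in H\mid\underline\varphi\le v\le\overline\varphi\}$. The field $G\in L^2$ can represent any bounded load functional, including surface forces. We write $\|\cdot\|_U$ for the norm of $L^2(U)$ and omit $U=\Omega$. Throughout we assume:

(A1) $W\in C^2(\mathbb R^{m\times d})$, and the operator norm of $D^2W$ is at most $L$.

(A2) There are $\gamma,c_W>0$ such that $W(F)\ge\gamma|F|^2-c_W$ and, for all matrices $A$ and compactly supported Lipschitz functions $v$,
$$\int W(A+\nabla v)-W(A)\,dx\ge\gamma\int|\nabla v|^2dx.\tag{1}$$

(A3) Each component of $\underline\varphi$ and $\overline\varphi$ is either identically infinite or in $C^1(\overline\Omega)$. Moreover, $\underline\varphi<\overline\varphi$ on $\overline\Omega$ and $\underline\varphi<0<\overline\varphi$ on $\Gamma_D$.

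By (A1), inequality (1) extends to $v\in H^1_0$, and $\gamma\le L/2$. The functional $J$ is bounded below and has bounded level sets in $H$.

We use the nested Kuhn triangulations of $\Omega$ with dyadic widths. Let $V_h\subset H$ be the space of linear elements on the finest one, $I_h$ the nodal interpolation, and $\mathcal B_h$ the set of $v\in V_h$ satisfying the bounds at the nodes. On each element, every partial derivative of $v\in V_h$ is a difference quotient along an edge.

Let $\operatorname{clip}v=\max\{\underline\varphi,\min\{v,\overline\varphi\}\}$. As $h\to0$, weak limits of elements of $\mathcal B_h$ belong to $\mathcal B$. Conversely, each $v\in\mathcal B$ is a strong limit of elements of $\mathcal B_h$: approximate $v$ by smooth $w\in H$ and use $I_h\operatorname{clip}w$.

A *patch* $Q$ is given by a dyadic radius $r$ with $Kh\le r\le1/8$ and a node $z$ of the mesh of width $r$. Here $K$ is a fixed power of two. We set
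$$Q(t)=\{x\in\Omega\mid|x-z|_\infty<tr\}.$$
Two patches *overlap* if their sets $Q(2)$ intersect. A patch is *interior* if $\overline{Q(3)}$ does not meet $\partial\Omega$, *free* if it meets a face not contained in $\Gamma_D$, and *clamped* otherwise.

The coarse space $\mathcal A_Q$ consists of the affine maps vanishing on $\Gamma_D\cap\overline{Q(3)}$. For free patches we admit only the constant maps among these. Let $P_Q$ be the $L^2(Q(3))$-projection onto $\mathcal A_Q$.

For $u\in\mathcal B_h$ and $i=1,\dots,K$ we define the corrections

$$s_{Q,i}=I_h\big(\eta_i\,(\operatorname{clip}P_Qu-u)\big),\qquad\eta_i(x)=\min\{1,(K+i-K|x-z|_\infty/r)_+\}.\tag{2}$$

The function $\eta_i$ equals one on $Q(1+\frac{i-1}K)$ and vanishes outside $Q(1+\frac iK)$. Both sets are resolved by the fine mesh. At each node, $u+s_{Q,i}$ is a convex combination of admissible values, so $u+s_{Q,i}\in\mathcal B_h$.

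## 3 Multilevel Descent with Projection Steps

Fix $0<\sigma\le\gamma/4$. We rate a correction $s$ by
$$\operatorname{red}(u,s)=J(u)-J(u+s)-\sigma\|\nabla s\|^2 .$$
Let $s_Q$ maximize this quantity among $0,s_{Q,1},\dots,s_{Q,K}$, and let $\pi_Q(u)\ge0$ be the maximum. We use two criticality measures:

$$\pi(u)=\max_{\mathcal F}\sum_{Q\in\mathcal F}\pi_Q(u),\qquad\chi(u)=-\min_{u+s\in\mathcal B_h}\psi_u(s).$$

Here $\mathcal F$ runs over the families of pairwise non-overlapping patches, and $\psi_u(s)=\langle J'(u),s\rangle+L\|\nabla s\|^2$. The zeros of $\chi$ are the first-order critical points of (M). A fixed fraction of $\pi(u)$ is realized by one pass down and one pass up the hierarchy, following the opportunity cost rule of [2].

> **Algorithm 1: Projection Sweep.** Input: $u\in\mathcal B_h$.
>
> *Fine to coarse.* Order the patches by increasing radius. For each $Q$ compute $s_Q$ and $\rho_Q=(\pi_Q(u)-\sum\rho_{Q'})_+$, where the sum is over the earlier patches $Q'$ overlapping $Q$.
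>
> *Coarse to fine.* In reverse order, select $Q$ if $\rho_Q>0$ and $Q$ overlaps no patch selected so far.
>
> **return** the sum $s^P$ of the selected $s_Q$.

**Lemma 1.** *We have $u+s^P\in\mathcal B_h$ and $\operatorname{red}(u,s^P)\ge4^{-d}\pi(u)$. Given the load vector, Algorithm 1 needs $O(Kn\log n)$ operations and evaluations of $W$.*

*Proof.* Corrections on non-overlapping patches change different nodes and elements. Hence their sum is admissible and their reductions add up.

Let $\mathcal N(Q)$ consist of $Q$ and the earlier patches overlapping it. Then $\pi_Q\le\sum_{\mathcal N(Q)}\rho_{Q'}$, with equality if $\rho_Q>0$. Every $Q'$ with $\rho_{Q'}>0$ lies in $\mathcal N(Q)$ for some selected $Q$. Thus $\operatorname{red}(u,s^P)\ge\sum_{Q'}\rho_{Q'}$.

The set $Q'(2)$ consists of at most $4^d$ grid cubes of its own level, and $Q(2)$ contains one of them if $Q'\in\mathcal N(Q)$. Therefore $\sum_{\mathcal F}\pi_Q\le4^d\sum_{Q'}\rho_{Q'}$ for each non-overlapping family $\mathcal F$.

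The trial corrections of one level cost $O(Kn)$. There are $O(n)$ patches, and each overlaps $O(1)$ patches on its own and on every coarser level. □

The counterpart of the usual Cauchy condition is

$$u+s^C\in\mathcal B_h,\qquad\psi_u(s^C)\le-\beta\chi(u),\tag{CC}$$

with $\beta\in(0,1]$ independent of $h$. Without obstacles, one linear V-cycle for the Laplacian yields (CC) in $O(n)$ operations. With obstacles, (CC) asks for a fixed relative accuracy in $m$ scalar convex obstacle problems for the Laplacian. This takes polynomial work, for instance $O(h^{-2})$ projected gradient steps, and multilevel solvers apply as well (cf. [4]).

> **Algorithm 2: Safeguarded Cycle.** Input: $u^0\in\mathcal B_h$.
>
> **for** $\nu=0,1,\dots$
>
> 1. At $u^\nu$, compute $s^C$ satisfying (CC) and $s^P$ by Algorithm 1.
> 2. Optionally compute further admissible corrections, e.g., by RMTR V-cycles.
> 3. Among these corrections choose $s$ with the largest $\operatorname{red}(u^\nu,s)$, and set $u^{\nu+1}=u^\nu+s$.

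By (A1), $\operatorname{red}(u,s^C)\ge\beta\chi(u)$. With $c_1=\frac12\min\{\beta,4^{-d}\}$ we obtain

$$J(u^\nu)-J(u^{\nu+1})\ge c_1(\chi+\pi)(u^\nu)+\sigma\|\nabla(u^{\nu+1}-u^\nu)\|^2.\tag{3}$$

This is the only property of the iterates that we use. Below, $c$ and $C$ denote positive constants which may depend on the data and on $K,\sigma,\beta$, but not on $h$ or on the iterates.

### 3.1 A Caccioppoli Inequality for Arbitrary Iterates

Let $\omega(r)$ be the largest oscillation of the gradient of a finite obstacle component on a cube of side $6r$, and let $G_Q$ be the mean of $G$ on $Q(3)$. Put

$$o_Q=\begin{cases}\|G\|_{Q(3)}^2+r^d&\text{if $Q$ is free,}\\ \|G-G_Q\|^2_{Q(3)}+\omega(r)^2r^d&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let* (A1)–(A3) *hold. There are $C_0$, depending only on $d$ and $L/\gamma$, and $r_0\in(0,1/8]$, depending only on the obstacles, with the following property. For all $u\in\mathcal B_h$, all patches with $r\le r_0$ and all $a\in\mathcal A_Q$,*

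$$\|\nabla(u-a)\|_{Q(1)}^2\le\frac{C_0}K\|\nabla(u-a)\|^2_{Q(3)}+C\Big(r^{-2}\|u-a\|^2_{Q(3)}+\pi_Q(u)+o_Q\Big).\tag{4}$$

*Proof.* On $Q(3)$ we have $\|\nabla(a-P_Qu)\|\le Cr^{-1}\|a-P_Qu\|\le Cr^{-1}\|a-u\|$. So it suffices to consider $a=P_Qu$. Put
$$A=\nabla a,\qquad b=I_h\operatorname{clip}a,\qquad w=u-b,\qquad Y=r^{-2}\|u-a\|_{Q(3)}^2+o_Q.$$

*Step 1: the obstacles.* We claim that
$$r^{-2}\|w\|_{Q(2)}^2+\|\nabla(b-a)\|^2_{Q(2)}\le CY.\tag{5}$$
The first term is bounded because $|w|\le|u-a|$ at the nodes. If $Q$ is free, then $a$ is constant and $|\nabla b|\le C$, which bounds the second.

Otherwise we write $b-a=I_h(\underline\varphi-a)_+-I_h(a-\overline\varphi)_+$. By symmetry it suffices to treat one component $y=\underline\varphi^l-a^l$. We may assume $y(x_0)>0$ at some node $x_0\in\overline{Q(2)}$. On $Q(3)$ we have $|\nabla I_hy_+|\le C\sup_{Q(3)}|\nabla y|$ and $u^l-a^l\ge I_hy$. Let $U_0=\Omega\cap(x_0+(-r,r)^d)\subset Q(3)$.

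If $Q$ is interior, let $\xi=\nabla y(x_0)$. On $U_0$ we have $I_hy\ge\xi\cdot(x-x_0)-Cr\omega(r)$, and $\xi\cdot(x-x_0)\ge|\xi|r/2$ on a subset of measure at least $cr^d$. Hence $|\xi|^2r^d\le CY$. Since $|\nabla y|\le|\xi|+\omega(r)$, this gives (5).

If $Q$ is clamped and $r_0$ is small, then $\underline\varphi^l\le-c$ on $\overline{Q(3)}$, so $a^l(x_0)<-c$. Thus $\overline{Q(3)}$ meets exactly one face, and $a^l$ is $-\zeta$ times the distance to it, with $\zeta\ge c/(6r)$. For small $r_0$, $\zeta$ exceeds $4\sqrt d$ times the Lipschitz constant of $\underline\varphi^l$. Then $|\nabla y|\le2\zeta$, and $I_hy\ge\zeta r/4$ at those points of $U_0$ which are at least $r/2$ farther from the face than $x_0$. Hence $\zeta^2r^d\le CY$, and (5) follows.

*Step 2: choice of the layer.* One of the $K$ layers $S=Q(1+\frac iK)\setminus Q(1+\frac{i-1}K)$ satisfies $\|\nabla w\|_S^2\le K^{-1}\|\nabla w\|^2_{Q(2)}$. For this $i$ put
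$$U=Q(1+\tfrac iK),\qquad v=I_h(\eta_iw)=-s_{Q,i},\qquad Z=\nabla u-A-\nabla v.$$
Then $Z=\nabla(b-a)+\nabla(w-v)$, and $v=w$ on $U\setminus S$. Taking differences along edges gives $\|\nabla v\|_S^2\le C_d(\|\nabla w\|_S^2+K^2r^{-2}\|w\|_S^2)$, where $C_d$ denotes constants depending only on $d$. With (5) we obtain
$$\|Z\|_U^2\le C_dK^{-1}\|\nabla(u-a)\|_{Q(3)}^2+CY.\tag{6}$$

*Step 3: the energy.* By (A1),
$$\begin{aligned}J(u)-J(u-v)&=\int_UW(A+Z+\nabla v)-W(A+Z)-G:\nabla v\,dx\\&\ge\int_UW(A+\nabla v)-W(A)-L|Z||\nabla v|-G:\nabla v\,dx.\end{aligned}$$
If $Q$ is not free, then $v\in H_0^1(U)$, so we may apply (1) and replace $G$ by $G-G_Q$. If $Q$ is free, then $A=0$ and we use the pointwise bound in (A2). In both cases Young's inequality and $\sigma\le\gamma/4$ give
$$\pi_Q(u)\ge\operatorname{red}(u,-v)\ge\frac\gamma4\|\nabla v\|^2-\frac{L^2}\gamma\|Z\|_U^2-Co_Q.$$
Since $\|\nabla(u-a)\|^2_{Q(1)}\le2\|\nabla v\|^2+2\|Z\|_U^2$, the assertion follows from (6). □

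From now on we assume that $K$ is so large that

$$\theta:=C_0/K\le16^{-d-1}.\tag{AK}$$

### 3.2 Convergence to Weak Solutions

The first theorem is a Palais–Smale property for the measure $\chi+\pi$. By Theorem 5 it is false for $\chi$ alone.

**Theorem 1.** *Let* (A1)–(A3) *and* (AK) *hold. Assume that $h_k\to0$, $u_k\in\mathcal B_{h_k}$, $J(u_k)\le M$ and $(\chi+\pi)(u_k)\to0$. Then a subsequence converges strongly in $H$ to a solution of* (VI).

*Proof.* Along a subsequence, $u_k\to u\in\mathcal B$ weakly in $H$ and strongly in $L^2$.

Fix a dyadic $r\le r_0$ and consider all patches of this radius. The sets $Q(1)$ cover $\Omega$, and no point lies in more than $6^d$ of the sets $Q(3)$. For interior $Q$, let $a_Q$ be the affine map with the same mean value and mean gradient on $Q(3)$ as $u$. For the other patches, let $a_Q=0$ if $\overline{Q(3)}$ meets $\Gamma_D$, and let $a_Q$ be the mean value otherwise. Put
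$$\varepsilon(r)=\sum_Q\Big(\|\nabla(u-a_Q)\|_{Q(3)}^2+r^{-2}\|u-a_Q\|_{Q(3)}^2+o_Q\Big).$$
By Poincaré's inequality, the second term is bounded by a multiple of the first. The contribution of the interior patches tends to zero with $r$, because $\nabla u$ and $G$ can be approximated in $L^2$ by continuous functions. The remaining contribution is bounded by a multiple of the integral of $|\nabla u|^2+|G|^2+1$ over a boundary strip of width $6r$. Hence $\varepsilon(r)\to0$.

Summing (4) for $u_k$ and $a_Q$ gives
$$\|\nabla(u_k-u)\|^2\le4\theta6^d\|\nabla(u_k-u)\|^2+C\big(r^{-2}\|u_k-u\|^2+r^{-d}\pi(u_k)+\varepsilon(r)\big).\tag{7}$$
Since $4\theta6^d\le\frac12$, we obtain strong convergence by letting first $k\to\infty$ and then $r\to0$.

Given $v\in\mathcal B$, choose $v_k\in\mathcal B_{h_k}$ with $v_k\to v$. For $0<t\le1$,
$$-\chi(u_k)\le t\langle J'(u_k),v_k-u_k\rangle+Lt^2\|\nabla(v_k-u_k)\|^2.$$
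We let $k\to\infty$, divide by $t$ and let $t\to0$. This gives (VI). □

Let $\mathcal S_M$ be the set of all strong limits of sequences as in Theorem 1. It consists of solutions of (VI), and a diagonal argument shows that it is compact in $H$.

**Theorem 2.** *Let* (A1)–(A3)*,* (AK) *and* (CC) *hold. For all $M$ and $\varepsilon>0$ there are $h_0>0$ and $\nu_0$ such that, whenever $h\le h_0$ and $J(u^0)\le M$, all but at most $\nu_0$ iterates of Algorithm 2 satisfy*
$$\min_{u\in\mathcal S_M}\|\nabla(u^\nu-u)\|<\varepsilon.$$

*Proof.* There are $\tau,h_0>0$ such that, for $h\le h_0$, every $v\in\mathcal B_h$ with $J(v)\le M$ and $(\chi+\pi)(v)<\tau$ has distance less than $\varepsilon$ from $\mathcal S_M$. Otherwise we would obtain a sequence contradicting Theorem 1. By (3), at most $(M-\inf_HJ)/(c_1\tau)$ iterates satisfy $\chi+\pi\ge\tau$. □

Since $\tau$ comes from a compactness argument, Theorem 2 gives no rate in $\varepsilon$.

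Theorem 1 can also be used with an existing RMTR code. One runs that code until $\chi\le\tau$, applies one sweep, and repeats until the sweep lowers $J$ by less than $\tau$. This takes $O(1/\tau)$ sweeps. If $h,\tau\to0$, Theorem 1 applies to the inputs of the last sweeps.

The limits need not minimize $J$. Nevertheless, they have the partial regularity that Evans [8] proved for minimizers.

**Theorem 3.** *Let* (A1)–(A3) *and* (AK) *hold, and let $G$ and the gradients of the finite obstacles be Hölder continuous with exponent $\alpha\in(0,1)$. Let $u\in\mathcal S_M$, and let $U\subset\Omega$ be an open set on which $u$ is essentially bounded away from the obstacles. Then, for $0<\alpha'<\alpha$, $u$ is locally $C^{1,\alpha'}$ on an open subset of $U$ of full measure. Without obstacles one may take $U=\Omega$.*

*Proof.* By strong convergence, $u$ satisfies (4) without the term $\pi_Q$ on the interior patches of all dyadic radii $r\le r_0$. Moreover, $\operatorname{div}(DW(\nabla u)-G)=0$ in $U$. We check that this suffices for the blow-up argument of [8].

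For $B(x,\rho)\subset U$, let $A(x,\rho)$ be the mean of $\nabla u$ on this ball, and let $e(x,\rho)$ be the mean of $|\nabla u-A(x,\rho)|^2$. Put $E(x,\rho)=e(x,\rho)+\rho^{2\alpha'}$. We claim that there is $C_*$ such that, for all $R>0$ and $0<\tau<\frac14$, there is $\varepsilon>0$ with
$$|A(x,\rho)|\le R,\quad E(x,\rho)<\varepsilon\quad\Longrightarrow\quad e(x,\tau\rho)\le C_*\tau^2E(x,\rho).\tag{8}$$

Suppose that (8) fails on balls $B(x_k,\rho_k)$ with $\lambda_k^2=E(x_k,\rho_k)\to0$ and $A_k=A(x_k,\rho_k)\to A$. On the unit ball let
$$v_k(y)=\big(u(x_k+\rho_ky)-\rho_kA_ky-b_k\big)/(\lambda_k\rho_k),$$
where $b_k$ normalizes the mean to zero. Along a subsequence, $v_k\to v$ weakly in $H^1$ and strongly in $L^2$, and $|\nabla(v_k-v)|^2dy$ converges weakly to a measure $\mu$.

By (A1) and $\rho_k^\alpha/\lambda_k\to0$, the limit solves $\operatorname{div}(D^2W(A)\nabla v)=0$. By (1), this system satisfies the strong Legendre–Hadamard condition. Hence $v$ is smooth, and the mean square oscillation of $\nabla v$ on $B_\tau$ is at most $\frac12C_*\tau^2$ for a suitable $C_*$ (cf. [11]). We reach a contradiction if $\mu(\overline B_\tau)=0$.

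For small $t>0$ choose dyadic $r_k$ with $t/2<r_k/\rho_k\le t$. We rescale (4) and sum over the patches of radius $r_k$ whose rescaled set $Q(1)$ meets $B_{\tau+t}$. As affine maps we take the first-order Taylor polynomials of $v$ at the centres. The terms $o_Q$ contribute $O(\rho_k^{2\alpha}/\lambda_k^2)$, which tends to zero. As in (7), we obtain
$$\mu(\overline B_\tau)\le\tfrac12\mu(\overline B_{\tau+Ct})+Ct^2.$$
Letting $t\to0$ gives $\mu(\overline B_\tau)=0$, which proves (8).

Now fix $\tau$ with $C_*\tau^2\le\frac12\tau^{2\alpha'}$. Assume that $|A(x,\rho)|<R/2$ and that $E(x,\rho)$ is sufficiently small. Induction with (8) yields $e(x,\tau^i\rho)\le\tau^{2\alpha'i}E(x,\rho)$ for all $i$. The means stay below $R$, since consecutive ones differ by at most $\tau^{-d/2}e(x,\tau^i\rho)^{1/2}$. The assumption is open in $x$, and at almost every $x\in U$ it holds for suitable $R$ and $\rho$. Campanato's characterization of Hölder continuity completes the proof. □

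### 3.3 Mesh-Independent Linear Convergence

In this subsection $\Gamma_D=\partial\Omega$ and $G\in C(\overline\Omega)$. We call a solution $u^*$ of (VI) *stable* if $u^*\in C^1(\overline\Omega)$ and, for some $\mu>0$,

$$\int_\Omega D^2W(\nabla u^*)\nabla v:\nabla v\,dx\ge\mu\|\nabla v\|^2\quad\text{for all }v\in H.\tag{9}$$

Constants may now depend on $u^*$. We measure the discretization error by

$$E_h=\|\nabla(I_hu^*-u^*)\|^2+\sup_{v\in\mathcal B_h}\langle J'(u^*),I_hu^*-v\rangle .$$

For each component, the two contact sets are disjoint compact subsets of $\Omega$, and $J'(u^*)$ is the difference of two finite non-negative measures carried by them. At a contact point, the distance of $u^*$ to the obstacle vanishes together with its gradient. Hence $E_h\to0$, and $E_h=O(h^2)$ if $u^*$ and the obstacles are $C^{1,1}$.

An error which is small in $H$ may still have a large gradient on a small set, where (9) gives no information. The next lemma shows that the sweep detects this part of the error.

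**Lemma 3.** *Let $u^*$ be stable. For each $\varepsilon>0$ there is $\delta>0$, independent of $h$, such that all $u\in\mathcal B_h$ with $\|\nabla(u-u^*)\|\le\delta$ satisfy*
$$\int_{\{f>\varepsilon\}}f^2dx\le\varepsilon\|f\|^2+C\pi(u),\qquad f=|\nabla(u-u^*)|.$$

*Proof.* In this proof we also admit dyadic radii $r<Kh$, with $\pi_Q=0$. Let $p=2d/(d+2)$. We first show that, for $r\le r_0$,

$$r^{-d}\!\int_{Q(1)}\!f^2\le4\theta r^{-d}\!\int_{Q(3)}\!f^2+C\Big(r^{-d}\!\int_{Q(3)}\!f^p\Big)^{2/p}+Cr^{-d}\pi_Q(u)+\omega_*(r),\tag{10}$$

where $\omega_*(r)\to0$ as $r\to0$, independently of $u$ and $h$.

Let $a$ be the first-order Taylor polynomial of $u^*$ at a point of $\overline{Q(3)}$ lying on all faces which this set meets. Then $a\in\mathcal A_Q$, and $\nabla(u^*-a)$ is uniformly small on $Q(3)$ for small $r$. For interior $Q$ we add a constant to $a$ so that $u-a$ has mean zero on $Q(3)$. If $r\ge Kh$, then (10) follows from (4) and the Sobolev–Poincaré inequality. If $r<Kh$, then $\nabla(u-a)$ is piecewise constant on the mesh of width $\min\{r,h\}\ge r/K$, and (10) follows from an inverse inequality.

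Let $0<\lambda_0<\varepsilon$ be specified below. Choose $r_1\le r_0$ such that $\omega_*(r)\le\lambda_0^2/4$ for $r\le r_1$, and put $\delta^2=\lambda_0^2(r_1/16)^d$.

Fix $\lambda\ge\lambda_0$. We call $Q$ *heavy* if $\int_{Q(1)}f^2>\lambda^2r^d$. This implies $16r<r_1$. To each heavy $Q$ we assign a patch $\widehat Q$ of radius $16r$ with nearest centre, so that $Q(7)\subset\widehat Q(1)$. We call a heavy patch *final* if $\widehat Q$ is not heavy. Final patches satisfy
$$\int_{Q(7)}f^2\le16^d\lambda^2r^d.\tag{11}$$
By (10), (11) and (AK), a final patch satisfies $\lambda^2r^d\le C\pi_Q(u)$ or $\lambda^pr^d\le C\int_{Q(3)}f^p$. In the second case, the part of the integral where $f\le c\lambda$ can be absorbed for small $c$. Hence, in both cases,
$$\lambda^2r^d\le C\lambda^{2-p}\int_{Q(3)\cap\{f>c\lambda\}}f^p+C\pi_Q(u).\tag{12}$$

Almost every point of $\{f>\lambda\}$ lies in $Q(1)$ for some heavy patch, and therefore for some final patch. We go through the final patches by decreasing radius, and keep those whose $Q(3)$ is disjoint from the sets $Q(3)$ kept before. The sets $Q(7)$ of the kept patches cover $\{f>\lambda\}$ up to a null set. Summing (11) and (12), we find
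$$\int_{\{f>\lambda\}}f^2\le C\lambda^{2-p}\int_{\{f>c\lambda\}}f^p+C\pi(u).$$
We integrate this over $(\lambda_0,\varepsilon)$ with respect to $d\lambda/\lambda$. Since $p<2$, Fubini's theorem gives
$$\int_{\{f>\varepsilon\}}f^2\le\frac{C\|f\|^2}{\log(\varepsilon/\lambda_0)}+C\pi(u).$$
The constants do not depend on $\lambda_0$, so it remains to choose $\lambda_0$ small. □

The next lemma is a version of the sufficiency theorem of Grabovsky and Mengesha [12], see also [5]. We include a proof of the form we need.

**Lemma 4.** *Let $u^*$ be stable and $R(e)=J(u^*+e)-J(u^*)-\langle J'(u^*),e\rangle$. Then $R(e)\ge c\|\nabla e\|^2$ for all sufficiently small $e\in H$.*

*Proof.* We first show that
$$R(e)\ge\tfrac\gamma2\|\nabla e\|^2-C\|e\|^2\quad\text{for all }e\in H.\tag{13}$$
We have $R(e)=\int W_x(\nabla e)\,dx$, where $W_x$ is the first-order Taylor remainder of $W$ at $\nabla u^*(x)$. Given $\varepsilon>0$, there is $\rho>0$ such that $|W_x(X)-W_y(X)|\le\varepsilon|X|^2$ whenever $|x-y|_\infty\le\rho$. This follows from the continuity of $D^2W$ for $|X|\le1$, and from (A1) for $|X|\ge1$.

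By averaging over translations, we find a cubic grid of width $\rho$ such that the $\varepsilon\rho$-neighbourhood $N$ of its faces satisfies $\|\nabla e\|_N^2\le2d\varepsilon\|\nabla e\|^2$. Let $\eta$ be the distance to the faces, divided by $\varepsilon\rho$ and truncated at one. Freezing $x$ and applying (1) in each cube gives
$$R(\eta e)\ge(\gamma-\varepsilon)(1-2d\varepsilon)\|\nabla e\|^2.$$
Since $\eta=1$ outside $N$, we also have $|R(e)-R(\eta e)|\le3dL\varepsilon\|\nabla e\|^2+L(\varepsilon\rho)^{-2}\|e\|^2$. For small $\varepsilon$ this proves (13).

Now let $t_k\to0$, $\|\nabla v_k\|=1$, $v_k\rightharpoonup v$ and $w_k=v_k-v$. Then
$$\frac{R(t_kv_k)-R(t_kv)-R(t_kw_k)}{t_k^2}=\int_\Omega\int_0^1\!\!\int_0^1D^2W(\nabla u^*+st_k\nabla v+s't_k\nabla w_k)\nabla v:\nabla w_k\,ds\,ds'dx.$$
The right-hand side tends to zero, because the coefficient converges boundedly in measure and $\nabla w_k\rightharpoonup0$. By (9) and (13),
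$$\liminf_kt_k^{-2}R(t_kv_k)\ge\tfrac\mu2\|\nabla v\|^2+\tfrac\gamma2(1-\|\nabla v\|^2)\ge\tfrac12\min\{\mu,\gamma\}.$$
The assertion follows by weak compactness. □

**Theorem 4.** *Let* (A1)–(A3)*,* (AK) *and* (CC) *hold, let $\Gamma_D=\partial\Omega$ and $G\in C(\overline\Omega)$, and let $u^*$ be stable. There are $\delta,h_0,C>0$ and $q<1$ with the following property. If $h\le h_0$ and $\|\nabla(u^0-u^*)\|\le\delta$, then*
$$\|\nabla(u^\nu-u^*)\|^2\le C(q^\nu+E_h)$$
*for every $\nu$ with $J(u^\nu)\ge J(u^*)-\delta^2$. If $u^*$ minimizes $J$ on $\mathcal B$, the estimate holds for all $\nu$.*

*Proof.* Put $\bar u=I_hu^*\in\mathcal B_h$. For $u\in\mathcal B_h$ let $e=u-u^*$ and $\ell=\langle J'(u^*),u-\bar u\rangle\ge-E_h$. Then
$$D(u):=J(u)-J(\bar u)=\ell+R(e)-R(\bar u-u^*).$$
Assume $\|\nabla e\|\le\delta_1$, with $\delta_1$ sufficiently small. Lemma 4 gives
$$c\|\nabla e\|^2\le D(u)+CE_h.\tag{14}$$

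We split $\Omega$ into $\{|\nabla e|\le\varepsilon\}$ and its complement. For small $\varepsilon$, the continuity of $D^2W$, (9) and Lemma 3 yield
$$\langle J'(u)-J'(u^*),e\rangle\ge\tfrac{3\mu}4\|\nabla e\|^2-2L\int_{\{|\nabla e|>\varepsilon\}}|\nabla e|^2\ge\tfrac\mu2\|\nabla e\|^2-C\pi(u).$$
Using Young's inequality and the definition of $\chi$, we obtain for $0<t\le1$
$$\ell+\tfrac\mu4\|\nabla e\|^2-C\pi(u)-CE_h\le\langle J'(u),u-\bar u\rangle\le t^{-1}\chi(u)+2Lt(\|\nabla e\|^2+E_h).$$
Take $t=\mu/(16L)$. Since $\ell\ge-E_h$, both $\ell$ and $\|\nabla e\|^2$ are at most $C(\chi(u)+\pi(u)+E_h)$. As $|R(e)|\le\frac L2\|\nabla e\|^2$, there is $C_2\ge1$ with
$$D(u)\le C_2\big(\chi(u)+\pi(u)+E_h\big).$$
Put $q=1-c_1/C_2$. By (3), $\|\nabla(u^\nu-u^*)\|\le\delta_1$ implies
$$D(u^{\nu+1})-C_2E_h\le q\,\big(D(u^\nu)-C_2E_h\big).\tag{15}$$

It remains to show that the iterates stay in this ball. We have $D(u^\nu)\le D(u^0)\le C(\delta+E_h^{1/2})$. For small $\delta\le\delta_1$ and $h_0$, (14) therefore improves $\|\nabla(u^\nu-u^*)\|\le\delta_1$ to $\|\nabla(u^\nu-u^*)\|\le\delta_1/2$. If $J(u^{\nu+1})\ge J(u^*)-\delta^2$, then (3) gives
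$$\sigma\|\nabla(u^{\nu+1}-u^\nu)\|^2\le J(u^0)-J(u^*)+\delta^2\le C\delta.$$
For small $\delta$, the step is thus shorter than $\delta_1/2$. Induction, (15) and (14) prove the estimate.

Finally, global minimizers of (M) satisfy $\chi=\pi=0$. Theorem 1 thus gives $\liminf_{h\to0}\min_{\mathcal B_h}J\ge\inf_{\mathcal B}J$. If $u^*$ is a minimizer, the condition on the energy therefore holds for all $\nu$ once $h_0$ is small. □

**Corollary 1.** *Under the assumptions of Theorem 4, suppose that all elements of $\mathcal S_M$ are stable. Then there are $h_0,C>0$ such that, for $h\le h_0$, $J(u^0)\le M$ and $0<\varepsilon<\frac12$, one of the first $C|\log\varepsilon|$ iterates satisfies $\|\nabla(u^\nu-u^*)\|^2\le\varepsilon+CE_h$ for some $u^*\in\mathcal S_M$.*

*Proof.* Finitely many of the open balls from Theorem 4 cover the compact set $\mathcal S_M$. By Theorem 2, only boundedly many iterates lie outside their union. Within $C|\log\varepsilon|$ cycles after entering a ball, the method either attains the asserted accuracy or drops below the energy $J(u^*)-\delta^2$. In the second case, (14) shows that for small $h$ it never enters this ball again. □

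If in addition there are no obstacles and these solutions are $C^{1,1}$, then an error $O(h)$ is reached from every initial iterate of energy at most $M$ in $O(n\log^2n)$ operations, not counting the optional corrections.

## 4 Examples

### 4.1 Spurious Discrete Minimizers

We now show that the projection steps cannot be replaced by a first- or second-order optimality test.

**Theorem 5.** *Let $d=2$, $m=3$, $\Gamma_D=\partial\Omega$, and let there be no obstacles. There are $\kappa>0$ and a smooth $W$ satisfying* (A1) *and* (A2)*, with $W-\gamma|\cdot|^2$ polyconvex, such that the following holds. Call $u_h\in V_h$ a trap if $\langle J'(u_h),w\rangle=0$ and $J''(u_h)(w,w)\ge\kappa\|\nabla w\|^2$ for all $w\in V_h$.*

(a) *For $G=0$, the unique minimizer $u^*=0$ is stable and $E_h=0$. There are at least $2^N$ traps, where $N=\lfloor1/(3h)\rfloor^2$. Among them, $\|\nabla u_h\|^2$ takes all the values $ckh^2$, $k=0,\dots,N$, with a fixed $c>0$.*

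(b) *For a suitable smooth $G$, the unique minimizer $u^*$ is smooth and stable, and there are traps $u_h$ converging uniformly to $u^*/2$ as $h\to0$. This limit does not solve* (VI).

*Proof. Step 1: a lattice defect.* On the mesh of width one, consider the element with vertices $z_1=(1,1)$, $z_2=(2,1)$, $z_3=(2,2)$. Let $\lambda_i$ be the hat function of $z_i$, and let $g_i$ be its gradient on this element, so that $g_1+g_2+g_3=0$. The map $\Phi=(\lambda_1,\lambda_2,\lambda_3)$ is supported on 13 elements in $[0,3]^2$. With $\{i,j,k\}=\{1,2,3\}$, its gradient takes the following 14 values:

* $O=0$;
* $T$, with rows $g_1,g_2,g_3$;
* $D_k$, with $i$-th row $-g_j$, $j$-th row $-g_i$ and $k$-th row zero;
* $U_{ij}$, with $i$-th row $g_j$ and the other rows zero;
* $N_i$, with $i$-th row $-g_i$ and the other rows zero.

Each non-zero value occurs on exactly one element. For a matrix $F$ with rows $F^i$, let $M_k(F)=\det(F^i,F^j)/\det(g_i,g_j)$. To each of the 14 matrices $X$ we assign a function
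$$\ell_X(F)=a_0+\sum_ia^i\cdot F^i+\sum_kt_kM_k(F).$$
We put $\ell_O=0$. In the table, $a^i$ is specified by the three numbers $a_{ij}=a^i\cdot g_j$. The remaining functions are obtained by relabelling the indices.

| $X$ | $a_0$ | $a^1$ | $a^2$ | $a^3$ | $(t_1,t_2,t_3)$ |
|---|---|---|---|---|---|
| $T$ | −3 | (10, −5, −5) | (−5, 10, −5) | (−5, −5, 10) | (0, 0, 0) |
| $D_3$ | −4 | (16, −25, 9) | (−25, 16, 9) | (0, 0, 0) | (−20, −20, 38) |
| $U_{13}$ | −1 | (1, −8, 7) | (−6, 0, 6) | (−6, −11, 17) | (−3, −9, 21) |
| $N_1$ | −1 | (−2, 1, 1) | (−18, 12, 6) | (−18, 6, 12) | (−15, 9, 9) |

Such a function has the values $\ell(O)=a_0$ and
$$\ell(T)=a_0+\sum_i(a_{ii}+t_i),\quad\ell(D_k)=a_0-a_{ij}-a_{ji}-t_k,\quad\ell(U_{ij})=a_0+a_{ij},\quad\ell(N_i)=a_0-a_{ii}.$$
The next table lists $\ell_X(X)$ and, for each type, the largest value of $\ell_X$ at the matrices of that type other than $X$.

| $X$ | $\ell_X(X)$ | $O$ | $T$ | $D$ | $U$ | $N$ |
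|---|---|---|---|---|---|---|
| $O$ | 0 | | 0 | 0 | 0 | 0 |
| $T$ | 27 | −3 | | 7 | −8 | −13 |
| $D_3$ | 8 | −4 | 26 | 7 | 5 | −4 |
| $U_{13}$ | 6 | −1 | 26 | 7 | 5 | −1 |
| $N_1$ | 1 | −1 | 24 | 7 | 5 | −13 |

Thus
$$\ell_{X'}(X)\le\ell_X(X)-1\quad\text{for }X'\ne X.\tag{16}$$

Let $S_X=D\ell_X(X)$. For $X=T,D_3,U_{13},N_1$, the matrices with columns $S_Xg_1,S_Xg_2,S_Xg_3$ are, respectively,
$$\begin{pmatrix}10&-5&-5\\-5&10&-5\\-5&-5&10\end{pmatrix},\ \begin{pmatrix}16&13&-29\\13&16&-29\\20&20&-40\end{pmatrix},\ \begin{pmatrix}1&-8&7\\15&-21&6\\3&-20&17\end{pmatrix},\ \begin{pmatrix}-2&1&1\\-18&3&15\\-18&15&3\end{pmatrix}.$$
Up to relabelling, the nodes in the support of $\Phi$ are $2z_1-z_3$, $z_1+z_2-z_3$ and $z_1$. Omitting the common element area, the forces at these nodes are
$$\begin{aligned}&S_{U_{13}}g_1-S_{N_1}g_3=(1,15,3)-(1,15,3)=0,\\&S_{U_{13}}g_2+S_{U_{23}}g_1-S_{D_3}g_3=(-8,-21,-20)+(-21,-8,-20)+(29,29,40)=0,\\&S_Tg_1-S_{D_3}g_2-S_{D_2}g_3+S_{U_{13}}g_3+S_{U_{12}}g_2-S_{N_1}g_1\\&\qquad=(10,-5,-5)-(13,16,20)-(13,20,16)+(7,6,17)+(7,17,6)+(2,18,18)=0.\end{aligned}$$
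Since $S_O=0$, we conclude that
$$\int S_{\nabla\Phi}:\nabla w\,dx=0\quad\text{for every finite element function }w.\tag{17}$$

*Step 2: the energy.* We interpolate these data by a polyconvex function, in the manner of [20] and [16].

Put $\alpha_X=4$ if $X\neq O$ and its element has a side on the line $x_2=1$. Put $\beta_X=4$ if $X\neq O$ and its element has a side on the line $x_1=2$. All other $\alpha_X,\beta_X$ equal one. Note that every element of $[0,3]^2$ with a side on one of these lines belongs to the support of $\Phi$.

Define
$$W_X(F)=\ell_X(F)+\gamma|F-X|^2+p_X(F-X),$$
where $p_X\ge0$ is smooth and convex and is chosen such that, for small $Y$,
$$W_X(X+Y)=\ell_X(X)+S_X:Y+\tfrac\kappa2\big(\alpha_X|Ye_1|^2+\beta_X|Ye_2|^2\big).\tag{18}$$
For large $\kappa$, this prescribes $p_X$ near zero as a positive definite quadratic form. By continuing it with linear growth outside a small neighbourhood of zero, we can make its Lipschitz constant arbitrarily small. If $\gamma$ is small as well, (16) gives $W_{X'}(X)\le W_X(X)-\frac12$ for $X'\ne X$.

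Let $W_\infty(F)=\Lambda(|F|^2-R^2)$, where $R>\max|X|$ and $\Lambda$ is large. We mollify the maximum function on $\mathbb R^{15}$ with an even kernel of small support, and define $W$ by applying it to the $W_X$ and $W_\infty$. The mollified maximum is convex and monotone, and it commutes with the addition of a common constant. Hence $W-\gamma|\cdot|^2$ is polyconvex. Moreover, $W\ge W_O\ge\gamma|\cdot|^2$, $W=W_X$ near $X$, and $W=W_\infty$ outside a compact set. So (A1) and (A2) hold.

*Step 3: proof of* (a). The square $\Omega$ contains $N$ disjoint cells of the grid of width $3h$. Place translates of $h\Phi(\cdot/h)$ in an arbitrary subset of them. By (17) and (18), the sum is a trap. The assertions on $u^*$ follow from $W\ge\gamma|\cdot|^2$ and from $W=\frac\kappa2|\cdot|^2$ near zero.

*Step 4: proof of* (b). Fix $0\ne v\in C_c^\infty(\Omega;\mathbb R^3)$ and put $G=2\varepsilon\kappa\nabla v$. For small $\varepsilon$, the function $W(F)-G(x):F$ has its only minimum at $F=2\varepsilon\nabla v(x)$. Hence $u^*=2\varepsilon v$ is the unique minimizer, and it is stable. The function $\varepsilon v$ is not a solution, because $\Delta v\neq0$.

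Let $\Phi_h$ have a defect in every cell. By (18), the Hessian of $J$ at $\Phi_h$ is
$$b_h(w,w')=\kappa\sum_ek_e\,\delta_ew\cdot\delta_ew',$$
where $e$ runs over the axis-parallel edges and $\delta_e$ is the difference along $e$. For small $h$, the cells cover a neighbourhood of the support of $v$. There, the weight $k_e$ of a horizontal edge depends only on $x_2$ and repeats the values $4,1,1$, whose mean is $2$. The same holds for vertical edges and $x_1$.

Define $v_h\in V_h$ by $b_h(v_h,w)=2\kappa\int\nabla v:\nabla w\,dx$ for all $w\in V_h$. Then
$$b_h(I_hv-v_h,w)=\kappa\sum_e(k_e-2)\,\delta_ev\cdot\delta_ew+O(h)\|\nabla w\|.$$
In the sum over the horizontal edges we sum by parts in $x_1$, which produces second differences of $v$. Next we write $k_e-2$ as the difference of a bounded periodic sequence and sum by parts in $x_2$. The result is at most $C\sum(h^3|w|+h^2|\delta_ew|)\le Ch\|\nabla w\|$. The vertical edges are treated in the same way.

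Hence $\|\nabla(v_h-I_hv)\|\le Ch$. Since $d=2$, an inverse inequality gives $|\nabla v_h|\le C$, and $v_h\to v$ uniformly. For small $\varepsilon$, independent of $h$, all gradients of $u_h=\Phi_h+\varepsilon v_h$ therefore lie in the neighbourhoods where $W$ is given by (18). By (17), $u_h$ is a trap, and $u_h\to\varepsilon v=u^*/2$. □

The traps satisfy the conclusion of the convergence theorems in [13, 14, 15]. Part (b) shows that Theorems 1 and 2 fail without the sweep, and part (a) shows the same for Theorem 4.

### 4.2 Ogden Materials

Consider a stored energy of Ogden type,
$$a|F|^2+b|\operatorname{cof}F|^2+c|F^TF|^2-c'\ln\det F,\qquad F=I+\nabla u,$$
with $a,c'>0$ and $b,c\ge0$. If $-\ln$ is continued as a convex $C^2$ function below a positive threshold, we obtain a finite integrand satisfying (1). Its Hessian is unbounded, but this can be remedied outside any given ball.

**Lemma 5.** *Let $W_0\in C^2(\mathbb R^{m\times d})$ satisfy* (1) *and let $R>0$. Then there is $W$ satisfying* (A1) *and* (A2) *with $W=W_0$ on $\{|A|\le R\}$.*

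*Proof.* We use the Lipschitz truncation of Acerbi and Fusco [1], cf. [10, Section 6.6]. For a compactly supported Lipschitz function $v$ and $\lambda>0$, it provides a compactly supported $v_\lambda$ with $|\nabla v_\lambda|\le C_1\lambda$ and
$$|\{v_\lambda\ne v\}|\le C_1\lambda^{-2}\int_{\{|\nabla v|>\lambda\}}|\nabla v|^2,$$
where $C_1$ depends only on $d$ and $m$. Put $\lambda=10R$.

Let $\zeta$ be a smooth cut-off function which equals one on the ball of radius $3R+C_1\lambda$. Let $P\ge0$ be smooth and convex with bounded Hessian, such that $P=0$ for $|A|\le R$ and $D^2P\ge\mathrm{Id}$ for $|A|\ge2R$. Taylor's formula gives
$$P(A+X)-P(A)-DP(A):X\ge c|X|^2\quad\text{if }|A|\ge3R\text{ or }|X|\ge\lambda.\tag{19}$$

Put $W=\zeta W_0+\Lambda P$ with $\Lambda$ large. Then (A1) and the pointwise bound in (A2) hold. For $|A|\ge3R$, (1) follows from (19), since $\zeta W_0$ has a bounded Hessian. For $|A|<3R$, we apply (1) to $W_0$ and $v_\lambda$ and use that $\zeta W_0$ is bounded. This gives
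$$\int(\zeta W_0)(A+\nabla v)-(\zeta W_0)(A)\,dx\ge\gamma\int|\nabla v|^2-C\int_{\{|\nabla v|>\lambda\}}|\nabla v|^2.$$
By (19) and the convexity of $P$, the contribution of $\Lambda P$ compensates the last term. □

Thus the results of Section 3 apply to an energy which agrees with the Ogden law near any prescribed compact set of orientation-preserving strains. A limit whose strains lie in this set solves the original problem. Conversely, every stable orientation-preserving solution of the original Dirichlet problem with continuous $G$ is covered by Theorem 4, applied to a suitable modification. We do not prove that the limits stay in the prescribed set, and the corresponding statements for the unmodified barrier remain open.
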